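# Additive and multiplicative tolerance at degenerate solutions of multiobjective network and totally unimodular programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be an efficient solution, possibly degenerate, of a linear program with $s$ objectives. We compute in polynomial time a tolerance within which all objective coefficients may vary independently while $x^*$ stays efficient, and we compare it with the supremal tolerance. Suppose that the constraint matrix is totally unimodular, or has at most two nonzeros in each row, or has at most two nonzeros in each column. Let $N$ be the total number of variables, active constraints and objectives. Then our additive tolerance is within a factor $O((\sqrt s+\log N)\log^{3/2}N)$ of the supremal one, and our multiplicative tolerance is within $O((s\sqrt{\log 2s}+\sqrt s\log N)\log^{3/2}N)$. The factors depend neither on the degree of degeneracy nor on the magnitude of the data, and the bounds extend to problems with side constraints. Examples show that our procedure can lose factors of order $\log N$, $\sqrt s$ (additive case) and $s$ (multiplicative case, with one side variable).

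Keywords: *Multiobjective linear programming, tolerance analysis, degeneracy, total unimodularity, generalized network, generalized fractional programming.*

## 1 Introduction

The tolerance approach of Wendell [18] asks how far the coefficients of a linear program may move, simultaneously and independently, before a solution loses optimality. Hladík [9] extended it to all objective coefficients of a multiobjective linear program by optimizing over a fixed vector of weights. His tolerances come with no bound on their distance from the best one. Moreover, at a degenerate vertex his procedure needs all edges leaving the vertex, and these can be exponentially many.

The supremal tolerance can be found in exponential time, and finding it is NP-hard [11]. At a degenerate vertex, testing efficiency for interval objectives is co-NP-complete even for one objective [10]. Yet degeneracy is common in flow, transportation, assignment and potential problems. We show that for these problems it costs only a polylogarithmic factor. We know of no published guarantee of this kind.

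Consider the program

$$\max\ Cx\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $C\in\mathbb R^{s\times n}$, and let $x^*$ be an efficient solution. It need not be a vertex. Inactive constraints play no role, so we delete them and let $A\in\mathbb R^{m\times n}$ consist of the active rows. Then $x^*$ is efficient for a matrix $\hat C$ if and only if no $d$ satisfies

$$Ad\le0,\qquad \hat Cd\ge0,\qquad \hat Cd\ne0. \tag{2}$$

Let a nonzero $s\times n$ matrix $G\ge0$ be given. A number $\delta\ge0$ is *admissible* if $x^*$ is efficient for every $\hat C$ with $|\hat C-C|\le\delta G$. The *supremal tolerance* $\delta^{\sup}$ is the supremum of the admissible numbers. The choice $G=ee^T$ gives the additive tolerance. A general $G$ gives a multiplicative one, which is the percentage tolerance if $G=|C|$. Let $t\le s$ be the number of distinct nonzero rows of $G$ up to positive multiples, and put $N=m+n+s$.

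We call $A$ *$k$-structured* if it can be reduced to one of the three types below. First delete at most $k$ rows and columns altogether. Then delete any rows that are multiples of unit vectors or of other remaining rows, and rescale the rows. The types are:

- a totally unimodular matrix;
- a real matrix with at most two nonzeros in each row;
- a real matrix with at most two nonzeros in each column.

Thus equations and bounds on variables are free of charge. In particular, generalized flow problems with arbitrary gains are $0$-structured.

We define a polynomially computable tolerance $\delta^\circ$ and prove that, for $k$-structured $A$,

$$\delta^\circ\le\delta^{\sup}\le c\,\sqrt t\,\Big(\sqrt{s\ln 2t}+\sqrt k+\ln N\Big)\ln^{3/2}N\cdot\delta^\circ. \tag{3}$$

Several ideas come from elsewhere. Our weights depend on the perturbation through an affine decision rule in the sense of Ben-Tal et al. [3]. The comparison of $\delta^\circ$ with $\delta^{\sup}$ is modelled on the use of Bourgain's embedding [4] for sparsest cuts by Linial, London and Rabinovich [13]. In place of the embedding we use localization of electrical flows, discovered by Schild, Rao and Srivastava [16] and made sharp by Gurel-Gurevich, Nachmias and Sachdeva [8]. To treat all objectives at once we use Ball's plank theorem [2]. Zhang [19] has applied plank theorems to the related componentwise distance to singularity.

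**Notation**

| Symbol | Meaning |
|---|---|
| $e$, $e_j$ | the vector of ones and the $j$-th unit vector |
| $\lvert B\rvert$, $x^2$, $\sqrt x$ | entrywise absolute value, square and square root |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | the Euclidean or spectral norm, and the Frobenius norm |
| $\Pi_W$ | the orthogonal projector onto a subspace $W$ |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $c$ | a positive absolute constant, not always the same |

## 2 Tolerance by adaptive weights

For $\delta\ge0$ consider the following system in the unknowns $\lambda,\alpha\in\mathbb R^s$, $u\in\mathbb R^m$, $U\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{s\times n}$:

$$
\begin{gathered}
A^Tu=C^T\lambda,\qquad A^TU-C^TL=\delta\operatorname{diag}(G^T\alpha),\\
|U|e\le u,\qquad |L|e+e\le\lambda,\qquad |L|e+\lambda\le\alpha .
\end{gathered}\tag{4}
$$

For $\delta=0$ it is solvable, because an efficient point maximizes a weighted sum with positive weights [7]. Scaling $U$ and $L$ shows that solvability is preserved when $\delta$ decreases. Let $\delta^\circ$ be the supremum of all $\delta$ for which (4) is solvable.

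**Theorem 1 (Validity).** *If (4) is solvable, then $\delta$ is admissible. Hence $\delta^\circ\le\delta^{\sup}$.*

*Proof.* Suppose that $|\hat C-C|\le\delta G$ and $d$ satisfies (2). Let $\sigma$ be the sign vector of $d$, and put $\hat\lambda=\lambda+L\sigma$ and $\hat u=u+U\sigma$. Then $e\le\hat\lambda\le\alpha$ and $\hat u\ge0$. The equations in (4) give

$$0\ge\hat u^TAd=\hat\lambda^TCd+\delta\alpha^TG|d|\ge\hat\lambda^T(Cd+\delta G|d|)\ge\hat\lambda^T\hat Cd>0,$$

a contradiction. □

**Remark 1.** Maximizing $\delta$ subject to (4) is a generalized linear fractional program of polynomial size, and it does not involve the edges at $x^*$. For fixed $\delta$, (4) becomes a linear system once $|U|$ and $|L|$ are replaced by auxiliary variables.

The solvability of this system depends only on the signs of the minors of its augmented matrix. For rational data these minors are polynomials in $\delta$ of polynomial encoding length. A finite positive $\delta^\circ$ is a root of one of them, so it lies in $[2^{-q},2^q]$ for a polynomially bounded $q$. Hence we can recognize the cases $\delta^\circ\in\{0,\infty\}$ in polynomial time. In the other cases, bisection finds an admissible $\delta\ge\delta^\circ/2$ in polynomial time.

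**Remark 2.** Let $x^*$ be a nondegenerate vertex and $D=(A^{-1})^T$. For $L=0$ and $\alpha=\lambda$, system (4) reduces to $DC^T\lambda\ge\delta|D|G^T\lambda$, $\lambda\ge e$. Up to the normalization of $\lambda$, these are the constraints of [9]. If $G>0$, they hold strictly at the optimal weights of [9] for every $\delta$ below the tolerance $\delta^*$ found there. Perturbing and scaling the weights then gives $\delta^\circ\ge\delta^*$.

**Lemma 1.** *System (4) is unsolvable if and only if there are $d,z^1,\dots,z^n\in\mathbb R^n$ and $w\in\mathbb R^s$, $w\ge0$, such that*

$$
\begin{gathered}
Ad\le0,\qquad 0\ne w+Cd\ge0,\qquad w=\delta G\,(z^1_1,\dots,z^n_n)^T,\\
|Az^r|\le-Ad,\qquad |Cz^r|\le2w+Cd\qquad(r=1,\dots,n).
\end{gathered}\tag{5}
$$

*In this case $w\ne0$.*

*Proof.* By the Farkas lemma, (4) is unsolvable if and only if there are multipliers $d,z^r$ and $y,v,w\ge0$ for which

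$$
\begin{aligned}
&d^T(C^T\lambda-A^Tu)+\sum_r(z^r)^T\big(\delta(G^T\alpha)_re_r-A^TUe_r+C^TLe_r\big)\\
&\qquad+y^T(|U|e-u)+v^T(|L|e+e-\lambda)+w^T(|L|e+\lambda-\alpha)
\end{aligned}
$$

has a positive infimum over the unknowns. The coefficients of $u,\lambda,\alpha$ must vanish. This gives $y=-Ad$, $v=w+Cd$ and the formula for $w$. Boundedness in $U$ and $L$ means $|Az^r|\le y$ and $|Cz^r|\le v+w$. The infimum then equals $e^Tv$. Finally, $w=0$ would contradict the efficiency of $x^*$. □

**Example 1.** Join two nodes by two opposite arcs with flows $x_1,x_2\ge0$, and by a path of $h$ arcs with unrestricted flows $p_j=x_2-x_1$. Take the two objectives $-x_1-x_2\pm\sum_jp_j$, the point $x^*=0$, and $G=ee^T$.

In every feasible direction $d$, the smaller objective equals $-e^T|d|$, and it follows that $\delta^{\sup}=1$. The procedure of [9] gives only $\delta^*=1/(h+1)$.

In contrast, $\delta^\circ\ge1/2$. For $\delta<1/2$ put $a=2/(1-2\delta)$, $\lambda=(1+\delta a/2)e$ and $\alpha=(1+\delta a)e$. Let the column of $L$ for each $p_j$ be $\frac{\delta a}{2h}(-1,1)^T$, and let the other columns vanish. On the bounds $x_i\ge0$ take $u_i=2+\delta a$ and the entries $-\delta a$ in $U$. The remaining terms are absorbed by the flow equations, whose multipliers are unrestricted.

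## 3 Localization

For a subspace $W$ of a coordinate space put

$$\Lambda(W)=\max\Big\{1,\ \sup_D\big\||\Pi_{DW}|\big\|\Big\},$$

where $D$ runs over the positive diagonal matrices. For a matrix $A$ put $\Lambda(A)=\Lambda(\{(x,Ax):x\in\mathbb R^n\})$. Since $\||B|\|\le\|B\|_F$, we always have $\Lambda(A)\le\sqrt n$. This section gives a much better bound for structured matrices.

**Lemma 2.**

(i) *Appending coordinates that are real multiples of existing ones does not increase $\Lambda(W)$.*

(ii) *Appending $k$ arbitrary rows, or $k$ arbitrary columns, to $A$ increases $\Lambda(A)$ by at most $\sqrt k$.*

*Proof.* (i) A scaling of the new subspace has the form $JDW$, where $J$ has orthonormal columns with disjoint supports. Its projector is $J\Pi_{DW}J^T$, and $\||J|\|=1$.

(ii) Let $W=\{(x,Ax)\}$. After appending rows, the new subspace has codimension $k$ in $W\oplus\mathbb R^k$. After appending columns, it contains $W\oplus\{0\}$ with codimension $k$. In both cases the two projectors differ, under any scaling, by a projector of Frobenius norm $\sqrt k$. □

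For $\mu\in\mathbb R^l$, $\mu\ge0$, let $\operatorname{Ent}(\mu)=\sum_j\mu_j\ln(e^T\mu/\mu_j)$. This function is positively homogeneous, nondecreasing in each coordinate, and lies between $0$ and $e^T\mu\ln l$. It also satisfies the chain rule: if the coordinates are divided into groups, then $\operatorname{Ent}(\mu)$ is the entropy of the vector of group sums plus the entropies of the groups.

The next proof adapts the heat kernel and entropy argument of [8] from graphs to arbitrary gains.

**Lemma 3.** *Let $W$ be the range of a matrix $B$ with at most two nonzeros in each row. Then every $x\ge0$ satisfies*

$$x^T|\Pi_W|x\le2\operatorname{Ent}(x^2)+5\|x\|^2,\qquad x^T|\Pi_{W^\perp}|x\le2\operatorname{Ent}(x^2)+6\|x\|^2 .$$

*Proof.* The second inequality follows from the first, since $\Pi_{W^\perp}=I-\Pi_W$. By continuity assume $x>0$.

Suppose first that no row has two nonzeros of the same sign. Deleting columns, we may assume that $S=B^TB$ is positive definite. Let $\mu_u$ be the sum of $x_j^2$ over the rows $j$ with $B_{ju}\ne0$, and let $M=\operatorname{diag}(\mu)$. The function $\frac12h^TSh-\sum_u\mu_u\ln h_u$ attains a minimum on $h>0$, and there $h_u(Sh)_u=\mu_u$. After scaling the columns of $B$ by $h$, we therefore have $Se=\mu$.

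Write row $j$ as $\pm(a_je_u-b_je_v)^T$ with $a_j\ge b_j\ge0$. Then $S=S_0+M$, where $S_0$ is the Laplacian with

$$\varphi^TS_0\varphi=\sum_ja_jb_j(\varphi_u-\varphi_v)^2 .$$

The vectors $f_{i,\tau}=\exp(-\tau M^{-1}S_0)M^{-1}e_i$ are nonnegative and satisfy $\mu^Tf_{i,\tau}=1$. The semigroup property gives

$$S^{-1}=2\int_0^\infty\exp(-2\tau)\sum_i\mu_if_{i,\tau}f_{i,\tau}^T\,d\tau .$$

Since $\Pi_W=BS^{-1}B^T$, we obtain

$$x^T|\Pi_W|x\le2\int_0^\infty\exp(-2\tau)\sum_i\mu_i\big(x^T|Bf_{i,\tau}|\big)^2d\tau. \tag{6}$$

Put $f=f_{i,\tau}$ and $\varphi=\sqrt f$. We have

$$a_jf_u-b_jf_v=\varphi_u(a_j\varphi_u-b_j\varphi_v)+\varphi_vb_j(\varphi_u-\varphi_v).$$

The Cauchy–Schwarz inequality and $b_j^2\le a_jb_j$ yield

$$(x^T|Bf|)^2\le(\mu^Tf)(\varphi^TS\varphi+\varphi^TS_0\varphi)=1+2\varphi^TS_0\varphi .$$

Now consider $\Psi(\tau)=\sum_u\mu_uf_u\ln f_u$. For $\tau>0$ the vector $f$ is positive on the connected component of $i$ and zero elsewhere. Summing over that component,

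$$-\Psi'(\tau)=\sum_ja_jb_j(f_u-f_v)(\ln f_u-\ln f_v)\ge4\varphi^TS_0\varphi .$$

Moreover, $\Psi(0)=-\ln\mu_i$, and $\Psi\ge-\ln e^T\mu$ by Jensen's inequality. Hence $\int_0^\infty\varphi^TS_0\varphi\,d\tau\le\frac14\ln(e^T\mu/\mu_i)$. Each $x_j^2$ contributes to at most two entries of $\mu$, so (6) gives

$$x^T|\Pi_W|x\le e^T\mu+\operatorname{Ent}(\mu)\le2\operatorname{Ent}(x^2)+(2+2\ln2)\|x\|^2. \tag{7}$$

For general signs, make the first nonzero of every row positive. Write $B=B_1+B_+-B_-$ with nonnegative matrices, where $B_1$ holds the first nonzeros and $B_\pm$ the second ones. The matrix

$$\tilde B=\begin{pmatrix}B_1-B_-&-B_+\\-B_+&B_1-B_-\end{pmatrix}$$

is of the type just treated. It maps $(\varphi,-\varphi)$ to $(B\varphi,-B\varphi)$, and it maps vectors $(\varphi,\varphi)$ to vectors with equal halves. So the projector $\tilde\Pi$ onto its range has blocks $\tilde\Pi_{11}=\tilde\Pi_{22}$ and $\tilde\Pi_{12}=\tilde\Pi_{21}$, with $\Pi_W=\tilde\Pi_{11}-\tilde\Pi_{12}$. Apply (7) to $\tilde B$ and $(x,x)/\sqrt2$. The constant becomes $2+4\ln2<5$. □

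For totally unimodular matrices we use Seymour's theorem [17] in the following form. It is obtained by applying [1, Theorem 6] to the 3-connected pieces of a matroid; see also [6].

> For every regular matroid there is a tree whose nodes are graphic matroids, cographic matroids or copies of $R_{10}$. Only adjacent nodes share elements. They share nothing, one element that is not a loop, or a triangle. The matroid arises by performing the corresponding 1-, 2- and 3-sums.

We also use two standard facts [15]. The real representation of a regular matroid is unique up to linear isomorphism and scaling of the vectors. In a binary matroid, a circuit and a cocircuit meet in an even number of elements. The latter fact implies:

$(*)$ *If $T$ is a triangle of a binary matroid represented over any field, and $X$ is a set of elements, then $\operatorname{span}X\cap\operatorname{span}T$ is spanned by the elements of $T$ that it contains.*

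Indeed, otherwise the intersection is a line that avoids $T$. Then $X$ extends to a hyperplane that avoids $T$, and the complementary cocircuit meets $T$ in three elements.

**Lemma 4.** *Let $W$ be the range of a real matrix whose $l$ rows represent a regular matroid. Then every $x\ge0$ satisfies*

$$x^T|\Pi_W|x\le6\operatorname{Ent}(x^2)+25(1+\log_2l)\|x\|^2 .$$

*Proof.* We use induction on $l$. The case $l=1$ is trivial.

Represent the nodes of the decomposition tree over a common field and glue the representations one at a time. At each step the two spans are to meet exactly in the span of the shared set. Shared triangles are scaled to have sum zero. By $(*)$, the rank function after each gluing does not depend on the field, so the glued matroid is regular. Over $GF(2)$, deleting the shared elements gives the required sum. By uniqueness of representation, we may thus assume that $W=\{(\varphi(b_j))_j\}$. Here the $b_j$ are suitably scaled nonshared vectors of the real glued configuration, and $\varphi$ runs over the linear functionals.

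Choose a node $M_0$ such that each remaining component of the tree contains at most $l/2$ nonshared elements. Let $E_0$ be the set of nonshared elements of $M_0$. Let $E_i$ be the set of nonshared elements of the $i$-th component, and $T_i$ the set that this component shares with $M_0$.

Write the span of the component as $\operatorname{span}T_i\oplus V_i$. The coordinates of $W$ indexed by $E_i$ take the form $B_i'\psi_i+B_i''\varphi_i$. Here $\psi_i$ is the restriction of $\varphi$ to $\operatorname{span}T_i$, and the restrictions $\varphi_i$ to $V_i$ are free. After discarding directions of $V_i$ that do not affect these coordinates, $B_i''$ has independent columns. Its rows represent a minor of the glued matroid, so the induction hypothesis applies to its range $W_i$.

With $J_i=(I-\Pi_{W_i})B_i'$, we have the orthogonal decomposition

$$W=W'\oplus\bigoplus_{i\ge1}W_i,\qquad W'=\big\{\big((\varphi(b_j))_{j\in E_0},J_1\psi_1,J_2\psi_2,\dots\big)\big\}.$$

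We claim that

$$\|J_i\psi\|^2=\sum_{\tau\in T_i}\omega_\tau\psi(\tau)^2\quad\text{with some }\omega_\tau\ge0. \tag{8}$$

This is clear if $|T_i|\le1$. If $T_i$ is a triangle, the Cauchy–Binet formula gives

$$\|J_i\psi\|^2\det(B_i''^TB_i'')=\sum_X\det{}^2\,[\,B_i'\psi,\ B_i''\,]_X ,$$

where $X$ runs over the row sets of the appropriate size. Each determinant is a linear form in $\psi$. If this form is nonzero, then $\operatorname{span}X$ meets $\operatorname{span}T_i$ in a line. By $(*)$, that line contains some $\tau\in T_i$. The determinant then vanishes whenever $\psi(\tau)=0$, so it is a multiple of $\psi(\tau)$. This proves (8).

Let $W_0$ be the subspace of the vectors $\big((\varphi(b_j))_{j\in E_0},(\sqrt{\omega_\tau}\,\varphi(\tau))_{\tau\in\bigcup T_i}\big)$. Apart from zero coordinates, it represents a restriction of $M_0$. By (8), there is a block diagonal matrix $Q=\operatorname{diag}(I,Q_1,Q_2,\dots)$ with $\|Q_i\|\le1$ that maps $W_0$ isometrically onto $W'$. Hence $\Pi_{W'}=Q\Pi_{W_0}Q^T$.

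The vector $\tilde x=|Q|^Tx$ agrees with $x$ on $E_0$, and its entries on $T_i$ are at most $\|x_{E_i}\|$. Let $\nu$ arise from $x^2$ by summing over each $E_i$, $i\ge1$. Then

$$\|\tilde x\|^2\le3\|x\|^2,\qquad\operatorname{Ent}(\tilde x^2)\le3\operatorname{Ent}(\nu)+3\ln3\,\|x\|^2 .$$

If $M_0$ is graphic or cographic, Lemma 3 applies to $W_0$. If $M_0=R_{10}$, then $\||\Pi_{W_0}|\|\le\sqrt5$. In all cases

$$x^T|\Pi_{W'}|x\le2\operatorname{Ent}(\tilde x^2)+6\|\tilde x\|^2\le6\operatorname{Ent}(\nu)+25\|x\|^2 .$$

Add the inductive bounds for the $W_i$, using $|E_i|\le l/2$, and apply the chain rule. □

**Theorem 2 (Localization).** *If $A$ is $k$-structured, then $\Lambda(A)\le c(\sqrt k+\ln N)$.*

*Proof.* By Lemma 2, it suffices to bound $\Lambda(A)$ by $c\ln N$ for the three basic types. Let $W=\{(x,Ax)\}$.

If $A$ is totally unimodular, Lemma 4 applies to every scaling $DW$. If $A$ has at most two nonzeros in each row, Lemma 3 applies to $DW$. If $A$ has at most two nonzeros in each column, Lemma 3 applies to $(DW)^\perp=D^{-1}\{(-A^Tu,u)\}$. In each case use $\operatorname{Ent}(x^2)\le\|x\|^2\ln N$. □

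## 4 Additive and multiplicative tolerance

The certificate (5) has a separate vector $z^r$ for each variable. To destroy efficiency, we must replace these vectors by a single one that serves all objectives. We prepare this in three lemmas. For a real $N\times N$ matrix $R$ put

$$h_R(\omega)=\omega R(I+\omega^2R^TR)^{-1}.$$

**Lemma 5.** *Let $\beta\ge1$, and suppose that $\||h_R(\omega)|\|\le\beta$ for all real $\omega$. Then $\||R|\|\le3\beta\ln(4N)\|R\|$.*

*Proof.* We may assume $\|R\|=1$. Choose unit vectors $x,y\ge0$ with $x^T|R|y=\||R|\|$, and put

$$\psi(\omega)=\sum_{i,j}x_iy_j\operatorname{sgn}(R_{ij})\,h_R(\omega)_{ij}.$$

For $|\operatorname{Im}\zeta|\le\frac12$ we have $|\zeta/(1+\zeta^2)|\le2$. By the singular value decomposition, $\psi$ is therefore analytic and bounded by $2\sqrt N$ in the strip $|\operatorname{Im}\omega|\le\frac12$. On the real axis it is bounded by $\beta$.

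The three lines theorem gives $|\psi(\omega)|\le\beta(4N)^{|\operatorname{Im}\omega|}$. This is at most $3\beta$ on the circle $|\omega|=1/\ln4N$, which lies in the strip because $N\ge2$. Since $\psi'(0)=\||R|\|$, Cauchy's estimate finishes the proof. □

Let $W\subseteq\mathbb R^N$ be a subspace. For $p>0$ with $e^Tp=1$, put $D_p=\operatorname{diag}(\sqrt p)$. Let $\mathcal X_q(p)$ be the set of positive semidefinite matrices $X$ whose range lies in $W$ and which satisfy

$$D_pXD_p\preceq I,\qquad\sum_jp_jX_{jj}\le q .$$

For $g\ge0$ put $F_g(X)=\sum_jg_j\sqrt{X_{jj}}$. This function is concave, and it is monotone with respect to $\preceq$.

**Lemma 6.** *Let $q=\lceil\Lambda(W)^2\rceil$ and $\rho_j=\max\{|\xi_j|:\xi\in W,\ |\xi|\le e\}$. For all $p$ and $g$ as above, some $X\in\mathcal X_q(p)$ satisfies $g^T\rho\le5\ln(4N)F_g(X)$.*

*Proof.* Take any $\Gamma>\max_{\mathcal X_q(p)}F_g$. We have

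$$F_g(X)^2=\inf\Big\{\sum_jg_j^2X_{jj}/\pi_j:\ \pi>0,\ e^T\pi=1\Big\}.$$

By the minimax theorem there is a $\pi$ such that the numbers $b_j=g_j^2/\pi_j$ satisfy $\sum_jb_jX_{jj}\le\Gamma^2$ on $\mathcal X_q(p)$.

Put $E=D_pW$ and $P=\operatorname{diag}(\sqrt b)D_p^{-1}\Pi_E$. Let $Z$ be the projector onto the span of $q$ leading right singular vectors of $P$, chosen in $E$. If $\dim E<q$, let $Z=\Pi_E$. The matrix $D_p^{-1}ZD_p^{-1}$ belongs to $\mathcal X_q(p)$, so $\|PZ\|_F\le\Gamma$. Consequently $R=P(I-Z)$ satisfies $\|R\|\le\Gamma/\sqrt q$.

For real $\omega$, the matrix $h_P(\omega)$ is the lower left block of the projector onto

$$\{(\eta,\omega P\eta):\eta\in E\}=\{(D_p\xi,\ \omega\operatorname{diag}(\sqrt b)\xi):\xi\in W\}.$$

By Lemma 2(i), $\||h_P(\omega)|\|\le\Lambda(W)\le\sqrt q$. Moreover, $h_P=h_R+h_{PZ}$, and $h_{PZ}(\omega)$ has rank at most $q$ and norm at most $\frac12$. Thus $\||h_R(\omega)|\|\le\frac32\sqrt q$. Lemma 5 now gives

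$$\||P|\|\le\||R|\|+\|PZ\|_F\le\big(\tfrac92\ln4N+1\big)\Gamma\le5\Gamma\ln4N .$$

If $\xi\in W$ and $|\xi|\le e$, then $\sqrt{b_j}|\xi_j|=|PD_p\xi|_j\le(|P|\sqrt p)_j$. Therefore

$$g^T\rho=\sum_j\sqrt{\pi_j}\sqrt{b_j}\,\rho_j\le\sqrt\pi^{\,T}|P|\sqrt p\le5\Gamma\ln4N .$$

Let $\Gamma$ decrease to the maximum. □

We need Ball's theorem in the matrix form established in the proof of Theorem 2′ in [2].

> If $(a_{il})$ is a real $t\times t$ matrix with unit diagonal and $m_1,\dots,m_t$ are real numbers, then there is a $\theta\in\mathbb R^t$ with $\|\theta\|^2\le1/t$ and $|\sum_la_{il}\theta_l-m_i|\ge1/t$ for all $i$.

**Lemma 7.** *Let $y\ge0$, $K=\{\xi\in W:|\xi|\le y\}$ and $\rho_j=\max_K|\xi_j|$. For any $a\in\mathbb R^N$ and $g_1,\dots,g_t\ge0$ there is a $\xi\in K$ such that*

$$g_i^T|a+\xi|\ge g_i^T\rho/\kappa\quad(i=1,\dots,t),\qquad\text{where}\quad\kappa=c\big(t\sqrt{\ln2t}+\sqrt t\,\Lambda(W)\big)\ln^{3/2}N .$$

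*Proof.* Replacing $y$ by $y+\varepsilon e$ and passing to a limit, we may assume $y>0$. After scaling the coordinates, $y=e$. Indices with $g_i^T\rho=0$ may be discarded. Put $q=\lceil\Lambda(W)^2\rceil$ and

$$f_i(\xi)=g_i^T|\xi|,\qquad F_i=F_{g_i},\qquad\ell_i(p)=\max\{f_i(\xi):\xi\in W,\ \|D_p\xi\|\le1\}>0 .$$

*Step 1: choice of $p$.* Let $\Delta=\{p:e^Tp=1,\ p\ge e/(2N)\}$. For $p\in\Delta$, let $\mathcal S(p)$ be the set of tuples $(X,Y_1,\dots,Y_t)$ such that, for all $i$,

$$X\in\mathcal X_{tq}(p),\quad F_i(X)\ge\frac{g_i^T\rho}{8\ln4N},\qquad Y_i\in\mathcal X_1(p),\quad F_i(Y_i)\ge\ell_i(p).$$

This set is nonempty. For $Y_i$, take $\xi\xi^T$ with $\xi$ attaining $\ell_i(p)$. For $X$, take matrices $X_i$ from Lemma 6, put $\Sigma=\sum_iD_pX_iD_p$, and define $X$ by $D_pXD_p=\Sigma(I+\Sigma)^{-1}$. Then $X\in\mathcal X_{tq}(p)$. Since $x/(1+x)$ is operator monotone, $X\succeq X_i/2$, which gives the bound on $F_i(X)$.

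The sets $\mathcal S(p)$ are convex and uniformly bounded, and the correspondence has a closed graph. To a tuple assign the numbers

$$V_j=\frac{X_{jj}}{tq}+\frac1t\sum_i(Y_i)_{jj}.$$

For tuples in $\mathcal S(p)$ we have $p^TV\le2$. By Kakutani's fixed point theorem, there are $p\in\Delta$ and a tuple in $\mathcal S(p)$ such that $p$ maximizes $p'^TV$ over $p'\in\Delta$. Testing with $p'=e/(2N)+e_j/2$ shows that

$$V_j\le4\quad\text{for all }j. \tag{9}$$

Fix this $p$ and this tuple, and write $\ell_i=\ell_i(p)$.

*Step 2: planks.* A centred Gaussian vector $\zeta$ with covariance $Y_i$ satisfies

$$\mathbb Ef_i(\zeta)\ge\sqrt{2/\pi}\,\ell_i,\qquad\mathbb E\max_j\frac{|\zeta_j|}{\sqrt{(Y_i)_{jj}}}\le\sqrt{2\ln2N},$$

where coordinates of zero variance are omitted. Scaling a suitable realization gives $x^i\in W$ with

$$(x^i_j)^2\le(Y_i)_{jj},\qquad f_i(x^i)\ge\ell_i/\sqrt{\pi\ln2N}.$$

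Let $\varphi_i(\xi)=\sum_j(g_i)_j\operatorname{sgn}(x^i_j)\xi_j$. Then $|\varphi_i|\le f_i$, with equality at $x^i$. Apply Ball's theorem with $a_{il}=\varphi_i(x^l)/f_i(x^i)$ and $m_i=-4\varphi_i(a)/f_i(x^i)$, and put $z=\frac14\sum_l\theta_lx^l$. By (9) and the Cauchy–Schwarz inequality, $|z|\le e/2$. Furthermore,

$$f_i(a+z)\ge\frac{\ell_i}{4t\sqrt{\pi\ln2N}}\qquad(i=1,\dots,t). \tag{10}$$

*Step 3: noise.* Let $\zeta$ be a centred Gaussian vector with covariance $\sigma^2X$, where

$$\gamma=\sqrt{2\ln4t},\qquad\sigma=\min\Big\{\frac1{8t\gamma\sqrt{\pi\ln2N}},\ \frac1{4\sqrt{2tq\ln8N}}\Big\}.$$

By (9), $X_{jj}\le4tq$. A union bound shows that $|\zeta|\le e/2$ with probability at least $\frac34$.

Put $\mu_i=\mathbb Ef_i(a+z+\zeta)$. Jensen's inequality and (10) give $\mu_i\ge2\sigma\gamma\ell_i$. Convexity and symmetry give

$$\mu_i\ge\mathbb Ef_i(\zeta)=\sigma\sqrt{2/\pi}\,F_i(X).$$

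Since $D_pXD_p\preceq I$, the variable $f_i(a+z+\zeta)$ is a $\sigma\ell_i$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration,

$$\Pr\big[f_i(a+z+\zeta)<\mu_i/2\big]\le\exp(-\gamma^2/2)=\frac1{4t}.$$

With probability at least $\frac12$, the vector $\xi=z+\zeta$ therefore lies in $K$ and satisfies

$$f_i(a+\xi)\ge\frac{\mu_i}2\ge\frac{\sigma\,g_i^T\rho}{8\sqrt{2\pi}\ln4N}\qquad\text{for all }i .$$

Substituting $\sigma$ and $\sqrt q\le\sqrt2\,\Lambda(W)$ gives the stated $\kappa$. □

**Theorem 3 (Multiplicative tolerance).** *For every program (1), every efficient solution $x^*$ and every nonzero $G\ge0$,*

$$\delta^\circ\le\delta^{\sup}\le c\,\sqrt t\,\big(\sqrt{s\ln2t}+\Lambda(A)\big)\ln^{3/2}N\cdot\delta^\circ .$$

*In particular, (3) holds if $A$ is $k$-structured.*

*Proof.* The first inequality is Theorem 1. For the second, let $\delta>\delta^\circ$ and take $d,w,z^1,\dots,z^n$ from Lemma 1. Put

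$$W=\{(z,Az,Cz):z\in\mathbb R^n\},\qquad y=(\beta e,\ -Ad,\ 2w+Cd),$$

where $\beta$ bounds all entries of the $z^r$ in absolute value. By Lemma 2(ii), $\Lambda(W)\le\Lambda(A)+\sqrt s$. By (5), each $(z^r,Az^r,Cz^r)$ lies in the set $K$ of Lemma 7. Hence $\rho_r\ge|z^r_r|$ for $r\le n$.

Apply Lemma 7 with $a=(d,0,0)$ and with the $t$ distinct row directions of $G$, padded by zeros. We obtain a vector $z$ such that $\hat d=d+z$ satisfies

$$A\hat d\le0,\qquad C\hat d\ge-2w,\qquad G|\hat d|\ge\frac w{\kappa\delta}.$$

Put $\hat C=C+3\kappa\delta\,G\operatorname{diag}(\operatorname{sgn}\hat d)$. Then $\hat C\hat d\ge w\ge0$ and $w\ne0$. By (2), the number $3\kappa\delta$ is not admissible, so $\delta^{\sup}\le3\kappa\delta$.

Let $\delta$ decrease to $\delta^\circ$, and use $t\le\sqrt{ts}$ in the formula for $\kappa$. The last assertion follows from Theorem 2. □

The case $t=1$, together with Remark 1, gives the following.

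**Corollary 1 (Additive tolerance).** *Let the data be rational, $G=ee^T$, and $A$ be $k$-structured. In polynomial time one can either certify that $\delta^{\sup}=\infty$ or compute an admissible $\delta$ with*

$$\delta^{\sup}\le c\,\big(\sqrt{s+k}+\ln N\big)\ln^{3/2}N\cdot\delta .$$

## 5 Limits of the procedure

The following examples show that the gap between $\delta^\circ$ and $\delta^{\sup}$ must grow with both $N$ and $s$. In each of them $x^*=0$. The upper bounds on $\delta^\circ$ come from Lemma 1, with every unspecified $z^r$ equal to zero.

**Example 2 (a logarithm is needed).** Take a 3-regular expander on $\nu$ vertices. Introduce variables $\pi_v$ for the vertices, $\ell_{uv}$ for the ordered adjacent pairs, and $q_{ab}$ for all pairs $a<b$. The constraints

$$\pi_u-\pi_v\le\ell_{uv},\qquad\ell_{uv}\ge0,\qquad q_{ab}=\pi_a-\pi_b$$

are totally unimodular. The only objective is $-\sum\ell_{uv}$. Let $G$ be $1$ on the variables $q_{ab}$ and $0$ elsewhere. Then

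$$\delta^{\sup}=\min_{\pi\ \text{nonconstant}}\frac{\sum_{\{u,v\}\text{ edge}}|\pi_u-\pi_v|}{\sum_{a<b}|\pi_a-\pi_b|}\ge\frac c\nu .$$

Let $d$ have $\ell=e$ and all other entries zero. For the variable $q_{ab}$, let $z^r$ have $\pi=\operatorname{dist}(\cdot,b)$, $\ell=0$ and the corresponding $q$. Then (5) holds whenever $\delta\sum_{a<b}\operatorname{dist}(a,b)>3\nu$. Hence $\delta^\circ=O(1/(\nu\log\nu))$, and $\delta^{\sup}/\delta^\circ\ge c\ln N$.

For an arbitrary graph, put capacities in the objective and demands in $G$. Then $\delta^{\sup}$ is exactly the value of the nonuniform sparsest cut problem. So even for totally unimodular $A$ and $s=1$, computing $\delta^{\sup}$ is NP-hard [14]. Under the Unique Games Conjecture, so is approximating it within any constant factor [5, 12].

**Example 3 (additive tolerance loses $\sqrt s$).** Let $H$ be a Hadamard matrix of order $h$. The variables are $\tau\in\mathbb R$ and $x,q\in\mathbb R^h$, and the constraints are $|x_j|\le\tau$. Take the $s=2h$ objectives $-\tau\pm(q-Hx)_r$ and $G=ee^T$. Every feasible direction $d=(\tau,x,q)$ satisfies

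$$e^T|d|\le3h^{3/2}\big(\tau+\max_r|(q-Hx)_r|\big).$$

Thus $\delta^{\sup}\ge\frac13h^{-3/2}$. Now take $d=(1,0,0)$, and for the variable $q_r$ take $z^r=(0,H^Te_r,he_r)$. Then (5) holds for $\delta>h^{-2}$. Hence $\delta^{\sup}/\delta^\circ\ge\frac13\sqrt{s/2}$, although $A$ is $0$-structured.

**Example 4 (multiplicative tolerance loses $s$).** The variables are $\tau,x,q_1,\dots,q_s$, and the constraints are

$$|x|\le\tau,\qquad q_i=x-\theta_i\tau,\qquad\text{where }\theta_i=-1+\frac{2i-1}s .$$

This matrix is $1$-structured. Every objective is $-\tau$, and the $i$-th row of $G$ is the unit vector of $q_i$. In every feasible direction some $|q_i|$ is at most $\tau/s$, so $\delta^{\sup}\ge s$. Take $d=(1,0,-\theta)$, and for each $q_i$ take $z^r=(0,1,e)$. Then (5) holds for $\delta>1$, so $\delta^{\sup}/\delta^\circ\ge s$.

For this procedure, the powers of $s$ in Theorem 3 and Corollary 1 are therefore optimal up to logarithmic factors. For fixed $s$ and $k$, the worst ratio $\delta^{\sup}/\delta^\circ$ lies between the orders $\log N$ and $\log^{5/2}N$. We do not know its exact order.
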